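# Distribution-free rates for sequential linear regression with online standardized data

Claude

*Autonomous unpublished manuscript*

*Keywords:* Stochastic approximation, online standardization, data stream, heavy tails, oracle inequality, minimax rate.

## 1 Abstract

Duarte, Monnez and Albuisson proposed fitting a linear regression with $p$ variables to a data stream by gradient steps of size $1/p$ on the correlation matrix of all the observations received so far. They proved convergence under moments of order 4, without a rate. In their experiments this process was faster and more stable than stochastic gradient processes.

This article proves a guarantee for their process that is uniform over all distributions of the regressors. For a bounded response, and without any model, an average of its truncated predictors has an expected excess risk of order at most $p(1+\beta^2)\ln^2N/N$ over any linear predictor whose standardized coefficients have norm $\beta$. No eigenvalue, kurtosis or bound on the regressors is involved. For $\beta\le1$ the rate is minimax up to the logarithms.

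By contrast, stochastic gradient processes that use each observation once and never overshoot have a worst-case rate no better than $N^{-1/2}$, even with two exactly standardized variables. In a linear model, a uniform rate is also proved for the last iterate, and the exact tail condition for its consistency is found when the response is bounded.

## 2 Introduction

Throughout, $A'$ is the transpose of $A$, $A^+$ its Moore–Penrose inverse, $\preceq$ the usual order on symmetric matrices, and $\|v\|_A^2=v'Av$. The letter $c$ stands for absolute constants, which may change from line to line. The inverse of $0$ is read as $0$.

Let $((R_n,S_n),n\ge1)$ be independent copies of a random vector $(R,S)$ in $\mathbb R^p\times\mathbb R$. Let $T_n$ be the $\sigma$-field generated by the first $n$ of them, and $\bar R_n,\bar S_n$ their means. For $n\ge2$, and with the divisor $n-1$, let $C_n$ be the sample covariance matrix of $R$, $D_n$ its diagonal part, and $b_n$ the sample covariance of $R$ and $S$. Given a scale $s_n$ for the response, put

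$$\Gamma_n=(D_n^+)^{1/2},\qquad B_n=\Gamma_nC_n\Gamma_n,\qquad F_n=\Gamma_nb_n/s_n .$$

The process studied is

$$X_1=0,\qquad X_n=X_{n-1}-a_n(B_nX_{n-1}-F_n).\tag{1}$$

In the original units, it gives the coefficients and the predictor

$$\Theta_n=s_n\Gamma_nX_n,\qquad \varphi_n(r)=\bar S_n+\Theta_n'(r-\bar R_n).$$

When $s_n$ is the sample standard deviation of $S$, this is the third process of Duarte, Monnez and Albuisson [1], indexed by the number of observations. With their normalization, the version called S31 corresponds to $a_n=(n-1)/(np)$. Using several observations per step amounts to setting $a_n=0$ between steps. A vector response is treated one component at a time.

The aim of [1] was a process that needs no tuning and remains stable and fast when the data contain very large values. Their experiments suggest that (1) achieves this, and that reusing past observations is part of the reason. An asymptotic theorem for a fixed distribution cannot establish either point.

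Nor do the known finite-sample results.

- Bach and Moulines [2] obtain the rate $1/N$ without a lower bound on the eigenvalues. They assume $E[\|R\|^2RR']\preceq T^2E[RR']$ and use a step-size of order $T^{-2}$. Standardization does not control $T$: for the standardized indicator of an event of small probability $\pi$, $T^2$ is of order $1/\pi$.
- The regression bounds for clipped stochastic gradient [3, 4] assume a bounded kurtosis in every direction and depend on the conditioning.
- The scale-invariant gradient methods of [5, 6] need no moment assumption, but their guarantees are of order $N^{-1/2}$.
- Distribution-free bounds of order $p/N$ are known for truncated least squares and a variant of it [7–9]. These estimators solve the normal equations exactly. The process (1) may remain far from that solution.

The main difficulty is that a single observation can multiply a running standard deviation by an arbitrarily large factor. The target of (1) then jumps, and $B_n$ need not be close to any fixed matrix.

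This article makes the following contributions.

- Section 3 shows that the *predictable* motion of a running standard deviation is of order $1/n$ in quadratic mean as soon as the variance exists. This yields a distribution-free bound on the residual variance of (1).
- Section 4 proves the main result, an oracle inequality for prediction with leading constant 1 and remainder of order $p(1+\beta^2)\ln^2N/N$ (Theorem 5).
- Section 5 treats the iterates themselves in a linear model. It gives a uniform rate (Theorem 7) and a necessary and sufficient condition for consistency (Theorem 9).
- Section 6 shows that the rate $p/N$ cannot be improved. It also shows that stable stochastic gradient processes using each observation once are slower by a power of $N$ (Theorem 11).

Three ideas are borrowed. Comparison with a moving target comes from online gradient descent [10]. Symmetrization with a negative quadratic term is that of offset Rademacher complexities [11]. The gain from averaging two predictors under the square loss is familiar from aggregation [12].

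## 3 Convergence of the residual variance

Two assumptions are used.

(H1) The step-sizes are deterministic and $0\le a_n\le1/p$.

(H2) One of the following holds:

a) $|S|\le1$ and $s_n$ is the sample standard deviation of $S$;

b) $E[S^2]<\infty$ and $s_n=1$.

Case a is the process of [1]. In case b only the regressors are rescaled, and the response may be unbounded. Nothing is assumed about $R$.

For $\theta\in\mathbb R^p$, let $L_n(\theta)$ be the sample variance of $S-\theta'R$, and put

$$\beta(\theta)^2=\sum_{j:\,\theta^j\ne0}(\theta^j)^2\,Var[R^j].$$

When $\beta(\theta)$ is finite, put

$$L(\theta)=E[L_n(\theta)]=\min_\eta E[(S-\theta'R-\eta)^2].$$

Finally, let $Z_n=s_nX_n$, $z_n^2=E\|Z_n\|^2$ and

$$f_n(x)=L_n(\Gamma_nx)=L_n(0)-2x'\Gamma_nb_n+x'B_nx,$$

so that $f_n(Z_n)=L_n(\Theta_n)$.

### 3.1 Lemmas

The first lemma is deterministic. In particular, it rules out a numerical explosion of $X_n$.

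**Lemma 1** *Under H1 and H2, for all $n\ge2$ and $x\in\mathbb R^p$,*

$$\|Z_n-x\|^2+a_n\big(L_n(\Theta_n)-f_n(x)\big)\le\|s_nX_{n-1}-x\|^2.\tag{2}$$

*Moreover $\|X_n\|^2\le(n-1)/p$ under H2a, and $\|X_n\|^2\le p^{-1}\sum_{k=2}^nL_k(0)$ under H2b. In both cases $z_n^2\le n\,Var[S]$.*

*Proof of Lemma 1.* Let $y=s_nX_{n-1}$ and $G=B_ny-\Gamma_nb_n$. Then $Z_n=y-a_nG$. This also holds when $s_n=0$, since $b_n=0$ in that case.

As $Trace(B_n)\le p$, we have $a_nB_n\preceq I$, hence $f_n(Z_n)\le f_n(y)-a_n\|G\|^2$. By convexity, $2G'(y-x)\ge f_n(y)-f_n(x)$. Inserting both inequalities in

$$\|Z_n-x\|^2=\|y-x\|^2-2a_nG'(y-x)+a_n^2\|G\|^2$$

gives (2).

If $s_n>0$, the choice $x=0$ gives $\|X_n\|^2\le\|X_{n-1}\|^2+a_nL_n(0)/s_n^2$. If $s_n=0$, then $X_n=(I-a_nB_n)X_{n-1}$ and the norm does not increase. The other statements follow by summation. ■

**Lemma 2** *Let $\xi_n$ be a fixed real function of the $n$-th observation, with variance $v<\infty$. Let $\sigma_n$ be the sample standard deviation of $\xi_1,\dots,\xi_n$. For $n\ge2$,*

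$$E\big[(\sigma_{n+1}-\sigma_n)^2\big]\le\frac{4v}{n},\qquad E\Big[\big(E[\,|\sigma_{n+1}-\sigma_n|\mid T_n]\big)^2\Big]\le\frac{6v}{n^2}.$$

*Proof of Lemma 2.* Put $Q_n=(n-1)\sigma_n^2$, $\mu_n=\bar\xi_n-E[\xi_1]$ and

$$d=Q_{n+1}-Q_n=\frac n{n+1}(\xi_{n+1}-\bar\xi_n)^2=\frac{n+1}n(\xi_{n+1}-\bar\xi_{n+1})^2,$$

$$\rho=\frac d{Q_{n+1}}\in[0,1],\qquad q_n=E[d\mid T_n]=\frac n{n+1}(v+\mu_n^2).$$

The $n+1$ ratios $(\xi_i-\bar\xi_{n+1})^2/Q_{n+1}$ are exchangeable and have sum at most 1. Hence, for every non-negative symmetric function $\Xi$ of $\xi_1,\dots,\xi_{n+1}$,

$$E[\rho\,\Xi]\le E[\Xi]/n.\tag{3}$$

We have

$$\sigma_{n+1}-\sigma_n=\frac{\sqrt{Q_{n+1}}-\sqrt{Q_n}}{\sqrt n}-\Big(1-\sqrt{1-1/n}\Big)\sigma_n,$$

so $|\sigma_{n+1}-\sigma_n|\le\sqrt{\rho d/n}+\sigma_n/n$. Therefore

$$E[(\sigma_{n+1}-\sigma_n)^2\mid T_n]\le\frac2n(q_n+\sigma_n^2),\tag{4}$$

and, by the conditional Cauchy–Schwarz inequality,

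$$\big(E[\,|\sigma_{n+1}-\sigma_n|\mid T_n]\big)^2\le\frac2n\,q_nE[\rho\mid T_n]+\frac{2\sigma_n^2}{n^2}.\tag{5}$$

Take expectations, using $E[q_n]=E[\sigma_n^2]=v$ and $E[q_n\rho]\le vE[\rho]+E[\mu_n^2]\le2v/n$. ■

The scale of the response multiplies the iterate, so a weighted version is needed for it.

**Lemma 3** *Assume H1 and H2, and put $t_n=s_{n+1}-s_n$. For $n\ge2$ and $0<\gamma\le1$:*

1) $E[\|X_n\|^2(s_{n+1}^2-s_n^2)]\le(\gamma z_n^2+6/\gamma)/n$;

2) $E[\|X_n\|^2t_n^2]\le c(z_n^2+1)/n$;

3) $E\big[\|X_n\|^2(E[\,|t_n|\mid T_n])^2\big]\le c(z_n^2+1)/n^2$.

*Proof of Lemma 3.* Only case H2a with $v=Var[S]>0$ requires a proof. Use the notation of the previous proof with $\xi=S$.

We have $\|X_n\|^2\le n$ and $v\le1$. The fourth central moment of $S$ is at most $4v$, so the usual formula for the variance of a sample variance gives $E[(s_n^2-v)^2]\le5v/n$. Now

$$q_n-(1+\gamma)s_n^2\le\mu_n^2+2|v-s_n^2|-\gamma v\le\mu_n^2+\frac{(v-s_n^2)^2}{\gamma v}.$$

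Multiplying by $\|X_n\|^2$ and taking expectations gives

$$E[\|X_n\|^2q_n]\le(1+\gamma)z_n^2+6/\gamma.\tag{6}$$

Statement 1 follows, because $E[s_{n+1}^2-s_n^2\mid T_n]=(q_n-s_n^2)/n$. Statement 2 follows from (4) and from (6) with $\gamma=1$.

For statement 3, note that $v\le2s_{n+1}^2+(v-s_{n+1}^2)^2/v$ and

$$(\mu_{n+1}-\mu_n)^2=\frac d{n(n+1)}\le\frac{s_{n+1}^2}{n+1}.$$

Thus

$$q_n\le3s_{n+1}^2+\Xi,\qquad\Xi=2\mu_{n+1}^2+(v-s_{n+1}^2)^2/v,$$

where $\Xi$ is symmetric and $E[\Xi]\le7/n$. Since $\rho s_{n+1}^2=d/n$, inequalities (3) and (6) give

$$E[\|X_n\|^2q_n\rho]\le\frac3nE[\|X_n\|^2q_n]+nE[\rho\,\Xi]\le\frac{c(z_n^2+1)}n.$$

Statement 3 now follows from (5). ■

### 3.2 Theorem

For $n\ge2$, let $\ell_n=\sum_{k=1}^{n-1}1/k$, so that $\ln n\le\ell_n\le1+\ln n$. Fix any $\theta$ with $\beta=\beta(\theta)<\infty$, and define

$$x_n=D_n^{1/2}\theta,\qquad u_n=E\|Z_n-x_n\|^2,\qquad\Delta_n=E[L_n(\Theta_n)]-L(\theta).$$

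These expectations are finite by Lemma 1. The number $\Delta_n$ may be negative.

**Theorem 4** *Under H1 and H2, for every $N\ge2$,*

$$\frac{u_N}{\ell_N}+\sum_{n=2}^N\frac{a_n}{\ell_n}\Delta_n\le c(1+\beta^2)\ell_N.\tag{7}$$

*If $|S|\le1$, then also*

$$u_N+\sum_{n=2}^Na_n\Delta_n\le\beta^2+c(1+\beta)\sqrt N.\tag{8}$$

*Proof of Theorem 4.*

Step 1: a recursive inequality.

A component of $R$ with zero sample variance does not affect $L_n$. Hence $f_n(x_n)=L_n(\theta)$.

Sample variances are unbiased, so $E\|x_n\|^2=\beta^2$ for every $n$. For $\delta_n=x_{n+1}-x_n$, Lemma 2 applied to each component gives

$$E\|\delta_n\|^2\le4\beta^2/n,\qquad E\big\|E[\delta_n\mid T_n]\big\|^2\le6\beta^2/n^2.\tag{9}$$

By (2), $u_2+a_2\Delta_2\le\beta^2$. For $n\ge2$, (2) gives

$$\begin{aligned}u_{n+1}+a_{n+1}\Delta_{n+1}&\le E\|s_{n+1}X_n-x_{n+1}\|^2\\&=u_n+E[\|X_n\|^2(s_{n+1}^2-s_n^2)]\\&\quad-2E[Z_n'\delta_n]-2E[t_nX_n'x_n]-2E[t_nX_n'\delta_n].\end{aligned}$$

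In the first two terms of the last line, condition on $T_n$. Then apply the Cauchy–Schwarz inequality to all three terms, with (9) and Lemma 3. Each is at most $c\beta(z_n+1)/n$ in absolute value. Therefore, for $0<\gamma\le1$,

$$u_{n+1}+a_{n+1}\Delta_{n+1}\le u_n+\frac1n\Big(\gamma z_n^2+\frac6\gamma+c\beta(z_n+1)\Big).\tag{10}$$

Step 2: proof of (7).

Choose $\gamma=1/(4\ell_n)$ and use $z_n\le\sqrt{u_n}+\beta$. Then

$$\gamma z_n^2\le\frac{u_n}{2\ell_n}+\frac{\beta^2}2,\qquad c\beta\sqrt{u_n}\le\frac{u_n}{2\ell_n}+\frac{c^2\beta^2\ell_n}2.$$

Since $1+1/(n\ell_n)=\ell_{n+1}/\ell_n$, we obtain

$$u_{n+1}+a_{n+1}\Delta_{n+1}\le\frac{\ell_{n+1}}{\ell_n}u_n+\frac{c(1+\beta^2)\ell_n}n.$$

Divide by $\ell_{n+1}$ and sum over $2\le n<N$.

Step 3: proof of (8).

If $|S|\le1$, then $z_n^2\le n$. With $\gamma=n^{-1/2}$, the last term of (10) is at most $c(1+\beta)/\sqrt n$. Summation gives (8). ■

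## 4 Prediction without a model

In this section $|S|\le1$, which includes the binary responses of discriminant analysis. For a function $g$ on $\mathbb R^p$, put

$$\mathcal R(g)=E[(S-g(R))^2],\qquad\|g\|_R^2=E[g(R)^2].$$

When $g$ depends on the data, these expectations bear on a new observation only.

Let $\mathrm{cl}(t)=\max(-1,\min(1,t))$. Predictions are truncated by $\mathrm{cl}$, as in [7, 9]. Some such modification is unavoidable, since no estimator that returns a linear function has a distribution-free guarantee [9].

### 4.1 Theorem

Run (1) separately on the observations of odd rank and on those of even rank. Let $g_n$ and $\tilde g_n$ be the truncated predictors $\mathrm{cl}\circ\varphi_n$ of the two runs. After $2N$ observations, define

$$G_N=\sum_{n=2}^Nw_n\,\frac{g_n+\tilde g_n}2,\qquad w_n=\frac{a_n/\ell_n}{\sum_{k=2}^Na_k/\ell_k}.$$

**Theorem 5** *Assume H1, H2, $|S|\le1$ and $a_2+\dots+a_N>0$. For every distribution of $(R,S)$ and every $\theta$ with $\beta(\theta)<\infty$,*

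$$E[\mathcal R(G_N)]\le L(\theta)+c\,\frac{(1+\beta(\theta)^2)\,\ell_N^2}{a_2+\dots+a_N}.$$

*In particular, if $a_n=1/p$ or $a_n=(n-1)/(np)$,*

$$E[\mathcal R(G_N)]\le\inf_{\theta,\eta}\Big\{E[(S-\theta'R-\eta)^2]+c\,\big(1+\beta(\theta)^2\big)\frac{p\ln^2N}N\Big\}.$$

**Remark 1** The proof gives the same bound for $(g_\nu+\tilde g_\nu)/2$, where $\nu$ is drawn independently with probabilities $w_n$. This draw can be updated online, so past iterates need not be stored. Using $m$ observations per step multiplies the remainder by a factor of order $m$.

The proof uses a uniform deviation bound. Let $\mathcal G$ be the class of functions $r\mapsto\mathrm{cl}(\theta'r+\eta)$. Let $P$ and $P_n$ be the law and the empirical law of $(R,S)$.

**Lemma 6** *Let $h$ be a fixed measurable function with values in $[-1,1]$, and let $\chi_g=(S-g(R))^2-(S-h(R))^2$. For $n\ge2$,*

$$E\Big[\sup_{g\in\mathcal G}\Big((P-P_n)\chi_g-\tfrac12\|g-h\|_R^2\Big)\Big]\le\frac{cp\,\ell_n}n.$$

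*Proof of Lemma 6.* By continuity, the supremum can be restricted to rational parameters, so it is measurable.

We have $|\chi_g|\le4$ and $\chi_g^2\le16(g-h)^2$. Put $\psi_g=\chi_g-\chi_g^2/64$, so that $\psi_g^2\le2\chi_g^2$. The expression under the supremum is at most

$$\begin{aligned}(P-P_n)\chi_g-\tfrac1{32}P\chi_g^2&=(P-P_n)\psi_g-\tfrac1{64}(P+P_n)\chi_g^2\\&\le(P-P_n)\psi_g-\tfrac1{128}(P+P_n)\psi_g^2.\end{aligned}$$

By Jensen's inequality, replace $P$ by the empirical law of an independent sample. The quadratic term is then invariant under exchanges of corresponding observations. Introducing independent random signs $\epsilon_i$ bounds the expected supremum by

$$\frac2nE\Big[\sup_g\sum_{i=1}^n\Big(\epsilon_i\psi_{g,i}-\frac{\psi_{g,i}^2}{128}\Big)\Big],\qquad\psi_{g,i}=\psi_g(R_i,S_i).$$

Condition on the sample, and call the inner sum $Y_g$. The inequality $\cosh t\le e^{t^2/2}$ gives $E[e^{Y_g/64}]\le1$. The expected maximum of $Y_g$ over $K$ functions is therefore at most $64\ln K$.

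Haussler's bound [13, Corollary 3] states that a class of $[0,1]$-valued functions with pseudo-dimension $d$ has, in $L^1$ of any probability measure, an $\varepsilon$-net of size at most $e(d+1)(2e/\varepsilon)^d$. The class $\mathcal G$ is a monotone transform of a vector space of dimension $p+1$, so its pseudo-dimension is at most $p+1$. It thus has a $1/n$-net in $L^1(P_n)$ with $\ln K\le cp\,\ell_n$.

Each term of $Y_g$ is a $c$-Lipschitz function of $g(R_i)$. Passing to the net therefore changes $Y_g$ by at most $c$. ■

*Proof of Theorem 5.* Truncation does not increase the loss on any observation. Hence $P_n(S-g_n(R))^2\le L_n(\Theta_n)$. Applying Lemma 6 at $g=g_n$ gives, for every deterministic $h$ with values in $[-1,1]$,

$$E[\mathcal R(g_n)]-\tfrac12E\|g_n-h\|_R^2\le L(\theta)+\Delta_n+cp\,\ell_n/n.\tag{11}$$

Choose $h(r)=E[g_n(r)]$. The two runs are independent and have the same law, so

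$$E\|g_n-\tilde g_n\|_R^2=2E\|g_n-h\|_R^2.$$

By the parallelogram identity,

$$\mathcal R\Big(\frac{g_n+\tilde g_n}2\Big)=\frac{\mathcal R(g_n)+\mathcal R(\tilde g_n)}2-\frac14\|g_n-\tilde g_n\|_R^2.$$

The left side of (11) is thus exactly $E[\mathcal R((g_n+\tilde g_n)/2)]$.

By (7) and $pa_n\le1$,

$$\sum_{n=2}^N\frac{a_n}{\ell_n}\Big(\Delta_n+\frac{cp\,\ell_n}n\Big)\le c(1+\beta^2)\ell_N.$$

Divide by $\sum_na_n/\ell_n\ge(a_2+\dots+a_N)/\ell_N$ and use the convexity of $\mathcal R$. ■

## 5 Convergence of the iterates in a linear model

When the regression function is linear, one run suffices and averaging can be omitted. The additional assumptions are as follows.

(H1') The step-sizes are deterministic and $1/(2p)\le a_n\le1/p$.

(H3) $S=\varphi(R)+\varepsilon$, where $\varphi(r)=\theta'r+\eta$, $E[\varepsilon\mid R]=0$ and $E[\varepsilon^2\mid R]\le1$.

The bound on the conditional variance is automatic when $|S|\le1$. The vector $\theta$ need not be unique. Put $\beta=\beta(\theta)$, and measure the prediction error by

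$$\mathcal E_n=\|\mathrm{cl}\circ(\varphi_n-\varphi)\|_R^2.$$

If $|S|\le1$, the excess risk of $\mathrm{cl}\circ\varphi_n$ is at most $4\mathcal E_n$.

### 5.1 Theorem

**Theorem 7** *Assume H1', H2, H3 and $\beta<\infty$. For $N\ge4$,*

$$\sum_{n=2}^NE[\mathcal E_n]\le c\,p\,(1+\beta^2)\,\ell_N^2,\tag{12}$$

$$E\big[\|\Theta_N-\theta\|_{C_N}\big]+E\big[\sqrt{\mathcal E_N}\big]\le\frac{c\,p\,(1+\beta)\,\ell_N^{3/2}}{\sqrt N}.\tag{13}$$

Some notation is needed first. Let $V_n=(n-1)C_n$ and

$$\hat\theta_n=\theta+V_n^+\sum_{i=1}^n(R_i-\bar R_n)\varepsilon_i,\qquad\zeta_n=\|\hat\theta_n-\theta\|_{C_n}^2.$$

Then $C_n\hat\theta_n=b_n$ and $\zeta_n=L_n(\theta)-\min L_n$. The variable $(n-1)\zeta_n$ is the squared norm of a projection of rank at most $p$ of the noise vector. Hence, given the regressors, $\zeta_n$ has mean at most $p/(n-1)$.

In particular $a_n\Delta_n\ge-1/(n-1)$. Put $U=1+\beta+\max_{2\le n\le N}\sqrt{u_n}$. Theorem 4 gives

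$$U\le c(1+\beta)\ell_N,\qquad\text{and}\qquad U^2\le c\big(\beta^2+(1+\beta)\sqrt N\big)\ \text{ if }|S|\le1.\tag{14}$$

**Lemma 8** *Under the assumptions of Theorem 7, there are non-negative random variables $J$, $M$ and $W$ such that*

$$\|\Theta_N-\theta\|_{C_N}\le c\sqrt p\,JM+W,$$

$$E[J]\le\frac{cp}{\sqrt N},\qquad E[J^2]\le\frac{cp\,\ell_N}N,\qquad E[M^2]\le cU^2,\qquad E[W]\le cU\sqrt{\frac pN}.$$

*Proof of Lemma 8.* Let $N_1=\lceil(N+1)/2\rceil\ge3$. The sequence $V_n$ is non-decreasing, so $C_n\preceq2C_N$ for $N_1\le n\le N$.

Step 1: a maximal inequality.

Put $e_n=Z_n-x_n$, $\omega_n=t_nX_n-\delta_n$ and $\bar\omega_n=E[\omega_n\mid T_n]$. By (2),

$$\|e_{n+1}\|^2\le\|e_n\|^2+2e_n'\omega_n+\|\omega_n\|^2+a_{n+1}\zeta_{n+1}.$$

For $N_1\le n<N$, Lemma 3 and (9) give $E\|\omega_n\|^2\le cU^2/N$ and $E\|\bar\omega_n\|^2\le cU^2/N^2$.

Let $M_0=\max_{N_1\le n\le N}\|e_n\|$, which is square integrable. With all sums restricted to $N_1\le n<N$,

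$$\begin{aligned}M_0^2\le{}&\|e_{N_1}\|^2+\sum_n\big(\|\omega_n\|^2+a_{n+1}\zeta_{n+1}\big)+2M_0\sum_n\|\bar\omega_n\|\\&+2\max_k\Big|\sum_{n\le k}e_n'(\omega_n-\bar\omega_n)\Big|.\end{aligned}$$

For integrable martingale differences $d_n$, Davis's inequality [14] states that

$$E\Big[\max_k\Big|\sum_{n\le k}d_n\Big|\Big]\le cE\Big[\Big(\sum_nd_n^2\Big)^{1/2}\Big].$$

With the Cauchy–Schwarz inequality, it yields $E[M_0^2]\le cU^2+cU\,E[M_0^2]^{1/2}$. Therefore $E[M_0^2]\le cU^2$.

Set $M=M_0+2\|x_N\|$. Then $E[M^2]\le cU^2$, and $M$ bounds both $\|e_n\|$ and $\|Z_n\|$ for $N_1\le n\le N$.

Step 2: a final window in which the covariance matrices are comparable.

The increment $V_n-V_{n-1}$ equals $\frac n{n-1}(R_n-\bar R_n)(R_n-\bar R_n)'$. For $n\ge3$, define

$$h_n=\frac n{n-1}(R_n-\bar R_n)'V_n^+(R_n-\bar R_n)\in[0,1],\qquad k_n=h_n+\frac1{n-2}.$$

By exchangeability, $E[h_n]\le p/(n-1)$. Since $(1-h_n)V_n\preceq V_{n-1}\preceq V_n$,

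$$(1-k_n)C_n\preceq C_{n-1}\preceq(1+k_n)C_n.\tag{15}$$

The same inequalities hold for the diagonal parts.

Let $n_0$ be the smallest $n\ge2$ such that $\sum_{i=n+1}^Nk_i\le1/2$. It depends on the regressors only. Since

$$\sum_{i=n+1}^N\frac1{i-2}\ge\ln\frac{N-1}{n-1},$$

we have $n_0\ge N_1$. Also $\prod_{i=n_0+1}^N(1-k_i)\ge1/2$. For $n_0\le n\le N$ it follows that $C_N\preceq2C_n$, and these matrices have a common range.

By minimality, $1/2<\sum_{n=n_0}^Nk_n\le5/2$. The variable

$$J=\sum_{n=n_0}^N\frac{k_n}{\sqrt{N-n+1}}$$

therefore satisfies

$$\frac1{\sqrt{N-n_0+1}}\le2J,\qquad J^2\le\frac52\sum_{n=N_1}^N\frac{k_n}{N-n+1}.\tag{16}$$

As $E[k_n]\le cp/N$ for $n\ge N_1$, both moment bounds on $J$ follow.

Step 3: contraction within the window.

Let $A_n=I-a_n\Gamma_n^2C_n$ and $\Pi_n=A_N\cdots A_n$, with $\Pi_{N+1}=I$. We claim that, for $n_0<n\le N+1$ and every $v\in\mathbb R^p$,

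$$\|\Pi_nv\|_{C_N}^2\le2\|v\|_{C_{n-1}}^2,\qquad\|\Pi_nv\|_{C_N}^2\le\frac{10p}{N-n+2}\|v\|_{D_{n-1}}^2.\tag{17}$$

Put $v_{n-1}=v$ and $v_i=A_iv_{i-1}$. We have $D_i^{1/2}A_i=(I-a_iB_i)D_i^{1/2}$ and $0\preceq a_iB_i\preceq I$. Diagonalizing $B_i$ shows that

$$\|v_i\|_{C_i}^2\le\|v_{i-1}\|_{C_i}^2,\qquad\|v_i\|_{D_i}^2+a_i\|v_i\|_{C_i}^2\le\|v_{i-1}\|_{D_i}^2.$$

The first inequality and (15) give $\|v_N\|_{C_N}^2\le2\|v_i\|_{C_i}^2$ for $n-1\le i\le N$.

Multiply the second inequality by $\prod_{l=n}^i(1-k_l)\ge1/2$, use (15), and sum. This gives

$$\sum_{i=n}^Na_i\|v_i\|_{C_i}^2\le2\|v\|_{D_{n-1}}^2.$$

Since $a_i\ge1/(2p)$ and $C_{n-1}\preceq pD_{n-1}$, we obtain $\sum_{i=n-1}^N\|v_i\|_{C_i}^2\le5p\|v\|_{D_{n-1}}^2$. This proves (17).

Step 4: decomposition of the error.

Recursion (1) can be written $\Theta_n-\hat\theta_n=A_n(s_n\Gamma_nX_{n-1}-\hat\theta_n)$. Iterating from $n_0$, with sums over $n_0<n\le N$,

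$$\begin{aligned}\Theta_N-\theta={}&\Pi_{n_0+1}(\Theta_{n_0}-\theta)+\sum_n\Pi_n(\Gamma_n-\Gamma_{n-1})Z_{n-1}\\&+\sum_nt_{n-1}\Pi_n\Gamma_nX_{n-1}+\Omega,\end{aligned}$$

where

$$\Omega=(\hat\theta_N-\theta)-\Pi_{n_0+1}(\hat\theta_{n_0}-\theta)-\sum_n\Pi_n(\hat\theta_n-\hat\theta_{n-1}).$$

We have $\|\Theta_{n_0}-\theta\|_{D_{n_0}}\le M$. By (15), $\|(\Gamma_n-\Gamma_{n-1})Z_{n-1}\|_{D_{n-1}}\le k_nM$. By (16) and (17), the first two terms thus have $C_N$-seminorm at most $c\sqrt p\,JM$.

Let $W$ be the sum of the $C_N$-seminorms of the other two terms.

By (15), $\|\Gamma_nX_{n-1}\|_{D_{n-1}}\le2\|X_{n-1}\|$. Statement 3 of Lemma 3 gives $E[\,|t_{n-1}|\,\|X_{n-1}\|\,]\le cU/N$. The third term therefore has expected seminorm at most

$$c\sqrt p\sum_{n=N_1+1}^N\frac U{N\sqrt{N-n+2}}\le cU\sqrt{p/N}.$$

Step 5: the noise term.

Condition on the regressors. Then $\Omega$ is a fixed linear function of the noise vector, which is centered and has covariance at most $I$. To bound its second moment, we may take this covariance equal to $I$.

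For $n_0\le k\le n\le N$, the common range gives

$$Cov(\hat\theta_k,\hat\theta_n)=V_k^+V_kV_n^+=V_n^+.$$

The increments $\hat\theta_n-\hat\theta_{n-1}$ are therefore uncorrelated, with covariances $V_{n-1}^+-V_n^+$.

By (17), $\|\Pi_nv\|_{C_N}\le2\|v\|_{C_N}$. Each of the three terms of $\Omega$ thus has expected squared seminorm at most

$$4\,Trace(C_NV_{n_0}^+)\le\frac{8p}{n_0-1}\le\frac{cp}N.$$

The bound on $E[W]$ follows. ■

*Proof of Theorem 7.* Apply Lemma 6 to the pair $(R,0)$ with $h=0$. The variable

$$\Lambda_n=\sup_{g\in\mathcal G}\big(\tfrac12\|g\|_R^2-P_ng^2\big)\ge0$$

has mean at most $cp\,\ell_n/n$. Since $\varphi_n(r)-\varphi(r)=\bar\varepsilon_n+(\Theta_n-\theta)'(r-\bar R_n)$,

$$\mathcal E_n\le2\Lambda_n+2\bar\varepsilon_n^2+2\|\Theta_n-\theta\|_{C_n}^2.\tag{18}$$

Moreover $\|\Theta_n-\hat\theta_n\|_{C_n}^2=L_n(\Theta_n)-L_n(\theta)+\zeta_n$. Hence

$$E\|\Theta_n-\theta\|_{C_n}^2\le2\Delta_n+4E[\zeta_n],\qquad E[\mathcal E_n]\le4\Delta_n+cp\,\ell_n/n.$$

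Multiply the last inequality by $a_n/\ell_n$, sum, and apply (7). As $\mathcal E_n\ge0$ and $a_n/\ell_n\ge1/(2p\ell_N)$, this proves (12).

Lemma 8 and the Cauchy–Schwarz inequality give $E\|\Theta_N-\theta\|_{C_N}\le cpU\sqrt{\ell_N/N}$. Then (14) and (18) prove (13). ■

### 5.2 Application to regressors with infinite variances

The proof of almost sure convergence of (1) in [1] actually needs only finite variances. Without them, $B_n$ may have no limit and that proof does not apply. Because the preceding bounds are uniform in the distribution, they give the exact boundary of consistency.

**Theorem 9** *Assume H1', H2, H3 and $|S|\le1$. Assume also that the law of $R$ is not carried by an affine hyperplane. Then $\Theta_N\to\theta$ in probability if and only if*

$$t\,P(|R^j|>t)\longrightarrow0\quad(t\to\infty)\qquad\text{for every }j\text{ such that }\theta^j\ne0.\tag{19}$$

**Remark 2** Condition (19) is Feller's condition for the weak law of large numbers [15]. It holds for integrable variables and fails for the Cauchy law. Variables with a zero coefficient may have arbitrary tails. A bounded response is compatible with heavy tails in the other variables, for example when it depends on the difference of two measurements that share a heavy-tailed term.

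*Proof of Theorem 9.*

Step 1: the condition is sufficient.

Let $Y=(\sum_j(\theta^jR^j)^2)^{1/2}$. By (19), $tP(Y>t)\to0$. The event $E_N=\{Y_1\le N,\dots,Y_N\le N\}$ therefore has probability tending to 1.

Conditionally on $E_N$, the first $N$ observations are independent, with the law of $(R,S)$ given $Y\le N$. This law satisfies H2 and H3 with the same $\theta$. Its value of $\beta^2$ is at most

$$\frac1{P(Y\le N)}\int_0^N2t\,P(Y>t)\,dt=o(N).$$

By (14), $U=o(\sqrt N)$. Under these conditional laws, Lemma 8 shows that $\sqrt NJ$ is bounded in probability, while $M/\sqrt N$ and $W$ tend to 0 in probability. Hence $\|\Theta_N-\theta\|_{C_N}\to0$ in probability.

The support of $R$ contains $p+1$ affinely independent points. Choose an open ball containing them. The covariance matrix of $R$, given that $R$ lies in this ball, is positive definite. The matrix $V_N$ dominates the centered scatter matrix of the observations falling in the ball. By the strong law, the smallest eigenvalue of $C_N$ has a positive lower limit almost surely. Thus $\Theta_N\to\theta$ in probability.

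Step 2: the condition is necessary.

Suppose that $\theta^j\ne0$ and that $tP(|R^j|>t)\ge b>0$ along a sequence $t\to\infty$. Put $K=8/|\theta^j|$ and $N=\lfloor t/K\rfloor$.

Consider the event that $|R_1^j|\le t/2$ and $|R_i^j|>t$ for some $2\le i\le N$. The lower limit of its probability is at least $1-e^{-b/K}>0$. On this event,

$$(N-1)D_N^{jj}\ge\tfrac12(R_i^j-R_1^j)^2\ge K^2N^2/8.$$

Lemma 1 and $L_k(0)\le2$ give $\|Z_N\|^2\le2N$. Therefore $|\Theta_N^j|\le4/K=|\theta^j|/2$ on this event, and $\Theta_N$ does not converge to $\theta$ in probability. ■

## 6 Comparison with other processes

### 6.1 Arbitrary estimators

The following standard argument shows that, for $\beta\le1$, Theorem 5 is optimal up to its logarithmic factor.

**Proposition 10** *Let $n\ge p$. For every estimator $g$ based on $n$ observations, there is a distribution with $|S|\le1$, $S=\theta'R$ and $\beta(\theta)\le1$ such that $E[\mathcal R(g)]\ge p/(4n)$.*

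*Proof of Proposition 10.* Let $R$ equal each canonical basis vector with probability $1/(2n)$, and $0$ otherwise. Draw $\theta$ uniformly from $\{-1,1\}^p$. Then $\beta^2\le1/2$.

A given basis vector is absent from the sample with probability at least $1/2$. In that case its label is an independent random sign, and the mean square error at this point is at least 1. The risk averaged over $\theta$ is thus at least $p/(4n)$. ■

### 6.2 Processes using each observation once

Suppose that the true means and variances are known, so that the regressors are exactly standardized. Split $N$ observations into consecutive groups $I_1,I_2,\dots$, and consider

$$Y_0=0,\qquad Y_k=Y_{k-1}-\sum_{i\in I_k}\lambda_iR_i(R_i'Y_{k-1}-S_i).$$

The step-sizes $\lambda_i\ge0$ may depend on the data in any way. Put $K_k=\sum_{i\in I_k}\lambda_iR_iR_i'$.

Say that the process *does not overshoot* if $K_k\preceq I$ for all $k$. Say that it *does not amplify* if $K_k\preceq2I$ for all $k$, which means that $I-K_k$ never increases the norm of an error. Normalized steps, implicit steps, and deletion of observations that are too large for the step-size all prevent explosion by enforcing one of these conditions.

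The output $g$ may be any convex combination of the predictors $r\mapsto Y_k'r$, truncated before averaging, after averaging, or not at all.

**Theorem 11** *Let $\alpha\ge2$, $N\ge1$ and $\kappa\in\{1,2\}$. There is a distribution with $p=2$,*

$$E[R^j]=0,\quad Var[R^j]=1,\quad E|R^j|^\alpha\le3^\alpha,\quad|S|\le1,\quad S=\theta'R,\quad\beta(\theta)=1,$$

*for which, with probability at least $1/2$,*

$$\mathcal R(g)\ge\tfrac14(8N)^{-\alpha/(\alpha+\kappa)}.$$

*For $\kappa=2$ this holds for every process that does not overshoot. For $\kappa=1$ it holds for every process that does not amplify.*

**Remark 3** With finite variances only ($\alpha=2$), these lower bounds are of order $N^{-1/2}$ and $N^{-2/3}$. No bound on a fixed moment of the individual variables restores the rate $1/N$. On the same distributions, Theorem 5 gives $c\ln^2N/N$.

*Proof of Theorem 11.*

Step 1: the distribution.

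Put $t=(8N)^{1/(\alpha+\kappa)}$ and $\pi=t^{-\alpha}<1/2$. Let $\xi$, $G$ and $H$ be independent, where $\xi$ is Bernoulli with parameter $\pi$, and $G$ and $H$ are random signs.

Let $A=t$ if $\xi=1$. Otherwise let $A=A_0>0$, where

$$A_0^2=\frac{2-\pi-\pi t^2}{1-\pi}\in(0,4].$$

Define

$$R=\frac1{\sqrt2}(AG+\xi H,\ AG-\xi H),\qquad S=\xi H,\qquad\theta=\frac1{\sqrt2}(1,-1).$$

The stated properties follow from $E[A^2]+\pi=2$ and $(E[A^\alpha])^{1/\alpha}\le3$. From now on, use the orthonormal basis in which $R=(AG,\xi H)$ and $\theta=(0,1)$.

Step 2: progress made in one step.

Write $e=(e_1,e_2)=Y-\theta$. It starts at $(0,-1)$, and each step replaces it by $(I-K)e$. Hence $\|e\|\le1$ throughout.

Since $A=t$ whenever $\xi=1$, the entries of $K$ satisfy

$$|K_{12}|\le K_{11}/t,\qquad K_{22}\le K_{11}/t^2.$$

Both entries vanish if the group contains no observation with $\xi=1$. Such a group leaves $e_2$ unchanged.

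If $K\preceq2I$, the change in $e_2$ is at most $\sqrt{K_{22}}\sqrt{e'Ke}\le2/t$.

If $K\preceq I$ at every step, then $|e_1|\le1/t$ by induction, because

$$|(1-K_{11})e_1-K_{12}e_2|\le(1-K_{11})/t+K_{11}/t.$$

The change in $e_2$ is then at most $|K_{12}e_1|+K_{22}\le2/t^2$.

Step 3: conclusion.

By Markov's inequality, with probability at least $1/2$ there are at most $2N\pi$ observations with $\xi=1$. On this event, the second coordinate of every $Y_k$ has absolute value at most $4N\pi/t^\kappa=1/2$.

Fix $\xi=1$ and the value of $G$. The predictions at $H=1$ and $H=-1$ then differ by at most 1. This remains true after truncation and averaging. The responses differ by 2, so the mean square error over $H$ is at least $1/4$. Thus $\mathcal R(g)\ge\pi/4$. ■

## 7 Conclusion

With the step-size $1/p$, online standardization and the use of all past observations give a nearly minimax prediction rate. The distribution of the regressors enters the remainder only through the norm of the standardized coefficients. Standardization alone does not give this rate, since stable processes that use each observation once lose a power of $N$. This supports the two main experimental conclusions of [1].

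The results have the following limits.

- The upper bounds are in expectation, and Theorems 5 and 9 require a bounded response.
- Truncated least squares avoids the factors $1+\beta^2$ and $\ln^2N$ [9]. It solves the normal equations, although for dense data this can also be done in $O(p^2)$ operations per observation.
- Theorem 11 does not cover momentum or matrix-valued gains.
- For the last iterate, (13) loses a factor $\sqrt{p\,\ell_N}$ relative to the time average in (12). The optimal dependence on $p$ is left open.
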